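# Exact Realization of Boolean Functions by Sigmoidal Networks: A Polynomial Bound on the Number of Variables

Claude

*Autonomous unpublished manuscript*

**We prove that a Boolean function realized exactly (mean-square error $E=0$) by a two-layer sigmoidal network with $k$ hidden units depends on at most $(2k)^C$ variables, where $C$ is an absolute constant. The weights and thresholds are arbitrary real numbers. Thus OR, AND, and majority of $n$ variables, which one hidden unit approximates arbitrarily closely, need $n^{\Omega(1)}$ units for an exact solution, and with fewer units $E$ has no absolute minimum. The same lower bound holds for every symmetric target set that approximates XOR, however small its margin.**

## 1 Introduction

A two-layer sigmoidal network with inputs $x\in\{0,1\}^n$ and $k$ hidden units has output $z(x)=\sigma(\Phi(x))$, where

$$\Phi(x)=a_0+\sum_{j=1}^k a_j\,\sigma\Big(b_j+\sum_{i=1}^n w_{ji}x_i\Big),\qquad \sigma(u)=\frac1{1+e^{-u}}.$$

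Given targets $t(x)\in(0,1)$, the error is $E=\sum_x[z(x)-t(x)]^2/2$. An *exact solution* is a choice of real parameters with $E=0$. A Boolean function is specified by two target values, such as 0.01 and 0.99.

Blum (1989) constructed manifolds of exact solutions for XOR, OR, and AND when $n=k=2$. He passed to the exponentials of the weights, which makes the equations algebraic. His motive was a practical question: when training stalls at positive error, is the search at fault, or is the network too small? The part of this question that concerns local minima has been studied closely (see Hamey 1998, which also corrects earlier claims). We take up the other part, the existence of exact solutions when $n>2$.

Known lower bounds on $k$ are of two kinds. Rational approximation gives nearly linear bounds for XOR, but it needs bounded weights and a margin (Siu *et al.* 1994). Counting sign patterns allows arbitrary weights, and gives $\Omega(n/\log n)$ for the selection function (Li *et al.* 2026, following Koiran 1996), but it needs a function with many subfunctions. Both methods also rule out approximate solutions, so neither can apply to OR or AND. With arbitrary weights, we know of no published bound beyond order $\log n$ for exact OR, AND, or XOR. It is known that network classes need not be closed and that best approximations need not exist (Petersen *et al.* 2021; Lim *et al.* 2022). Those results do not say which Boolean functions are affected, or at which widths.

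In this paper we show that every Boolean function that depends on $n$ variables needs $n^{\Omega(1)}$ hidden units for an exact solution (Section 2). We then treat symmetric target sets with any number of values (Section 3). The idea is that exactness forces the network to be constant along lines in the space of hidden inputs, and eventually along a whole subspace. The argument needs a polynomial bound on the number of zeros of a network on a line. The published bounds known to us are exponential in $k$ or depend on the arithmetic size of the weights (see Lezeau and Lotz 2026), so Sections 4 and 5 supply a proof.

## 2 Nonexistence of Exact Solutions

Theorem 3 below states that a nonconstant function $a_0+\sum_{j\le k}a_j\sigma(w_jt+b_j)$ of one real variable has at most $Z(k)=(2k)^{C_0}$ zeros, where $C_0$ is a fixed positive integer. We assume it for now.

**Theorem 1.** *There is an absolute constant $C$ such that, if a network with $k$ hidden units takes at most $q$ values on $\{0,1\}^n$, then its output there depends on at most $(2kq)^C$ of the variables.*

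Write $\Phi(x)=\varphi(b+\sum x_iw_i)$, where $w_i\in\mathbb R^k$ and $\varphi(u)=a_0+\sum a_j\sigma(u_j)$. Put $w_S=\sum_{i\in S}w_i$. Let $\mathcal T$ be a set of at most $q$ real numbers, and let

$$p=qZ(k),\qquad m=2k^3qp,\qquad m_1=(k+1)^2m.$$

Among $p+1$ numbers in $\mathcal T$, some value occurs more than $Z(k)$ times. Hence

$$\varphi(u+iv)\in\mathcal T\ \text{ for } i=0,\dots,p\quad\Longrightarrow\quad \varphi\text{ is constant on }u+\mathbb Rv. \tag{2.1}$$

In the next two lemmas the $w_i$ are arbitrary vectors. For a point $u$, a subspace $H\subset\mathbb R^k$, and a set $A$ of indices, call $(u,H,A)$ *admissible* if $\varphi(u+h+w_S)\in\mathcal T$ for all $h\in H$ and $S\subset A$.

**Lemma 1.** *Let $(u,H,A\cup B)$ be admissible, where $A\cap B=\emptyset$ and $|B|=(k+1)m$. Then $(u+w_{S_0},\,H+\mathbb Rw_P,\,A)$ is admissible for some $S_0\subset B$ and some nonempty $P\subset B$.*

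*Proof.* We combine a descending chain of varieties, as in the zero estimates of Masser and Wüstholz (1981) and Philippon (1986), with the sunflower lemma.

Put $y=\exp u$, coordinatewise, so that $\sigma(u_j)=y_j/(1+y_j)$. Clearing denominators gives a polynomial $Q$ of degree at most $kq$ such that, for real $u$, $\varphi(u)\in\mathcal T$ if and only if $Q(\exp u)=0$. Split $B$ into sets $B_1,\dots,B_{k+1}$ of size $m$. For $0\le a\le k+1$ let

$$X_a=\{y\in(\mathbb C^*)^k:\ Q(y\exp(h+w_S))=0\ \text{ for all } h\in H,\ S\subset A\cup B_1\cup\dots\cup B_a\}.$$

The common zeros of any family of polynomials of degree at most $D$ in $k$ variables form at most $D^k$ irreducible components (Heintz and Schnorr 1980). So $X_a$ has at most $(kq)^k$ components.

By hypothesis, $X_a$ contains the points $\exp(u+w_S)$ with $S\subset B_{a+1}\cup\dots\cup B_{k+1}$. Let $d_a$ be the largest dimension of a component of $X_a$ through one of these points. Then $k\ge d_0\ge\dots\ge d_{k+1}\ge0$, so $d_a=d_{a+1}$ for some $a$. Let $V$ be a component of $X_{a+1}$ of this dimension through a point $\exp(u+w_{S'})$, with $S'\subset B_{a+2}\cup\dots\cup B_{k+1}$. For each $S\subset B_{a+1}$, the translate $V\exp w_S$ lies in $X_a$, has dimension $d_a$, and contains $\exp(u+w_{S'\cup S})$. It is therefore a component of $X_a$.

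Since $\binom mk\ge(m/k)^k>(kq)^k\,k!\,p^k$, more than $k!\,p^k$ of the $k$-element sets $S\subset B_{a+1}$ give the same component. By the lemma of Erdős and Rado (1960), these include $p$ sets $Y\cup P_1,\dots,Y\cup P_p$, where $Y,P_1,\dots,P_p$ are disjoint and the $P_i$ are nonempty. Put $V'=V\exp w_Y$. Then $V'\exp w_{P_i}=V'\exp w_{P_1}$ for all $i$. Translations commute, so

$$V'\exp(i\,w_{P_1})=V'\exp(w_{P_1\cup\dots\cup P_i})\subset X_0,\qquad 0\le i\le p.$$

Thus $\varphi(u+w_{S'\cup Y}+i\,w_{P_1}+h+w_S)\in\mathcal T$ for $0\le i\le p$, $h\in H$, and $S\subset A$. By 2.1 we may take $S_0=S'\cup Y$ and $P=P_1$. ∎

**Lemma 2.** *Let $w_1,\dots,w_s$ lie in a subspace $V$, and let every proper subspace of $V$ omit at least $m_1$ of them. If $\varphi(u+w_S)\in\mathcal T$ for all $S$, then $\varphi$ is constant on $u+V$.*

*Proof.* Start with the admissible triple $(u,0,\{1,\dots,s\})$. Suppose that $(u',H,A)$ is admissible, that $u'\in u+V$, that $H$ is a proper subspace of $V$, and that at most $(k+1)m\dim H$ indices have been removed. At least $2(k+1)m$ of the remaining vectors lie outside $H$. Choose a linear functional that vanishes on $H$ and on none of these vectors. It has the same sign on $(k+1)m$ of them. Take their indices as $B$ in Lemma 1. Then $w_P\notin H$, so $\dim H$ increases by one.

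Eventually $H=V$. The continuous function $\varphi$ then takes finitely many values on $u+V$, so it is constant there. ∎

*Proof of Theorem 1.* Let $\mathcal T$ be the set of values of $\Phi$. Call a block of variables *sensitive* at $x$ if flipping the whole block changes $\Phi(x)$. We claim that no input has $s_0=km_1$ disjoint sensitive blocks.

Otherwise, the changes that these blocks make in the hidden input $u=b+\sum x_iw_i$ are $s_0$ nonzero vectors. Let $V\neq0$ be a subspace of least dimension that contains at least $m_1\dim V$ of them. (The whole space qualifies.) By minimality, the vectors in $V$ satisfy the hypothesis of Lemma 2. So $\varphi$ is constant on $u+V$, which contradicts sensitivity.

Next we use an argument of Nisan (1991). A minimal sensitive block has at most $s_0$ variables, since each of them is sensitive once the block is flipped. The union of a maximal disjoint family of minimal sensitive blocks meets every sensitive block. Hence each input has a set of at most $s_0^2$ variables whose values force the output.

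Suppose that $n'$ variables are relevant. For each relevant $i$, take two inputs that differ only at $i$ and have outputs $\alpha_i\ne\alpha_i'$. They give an assignment to a set $C_i$ of at most $2s_0^2$ other variables under which $\Phi$ equals $\alpha_i$ when $x_i=0$ and $\alpha_i'$ when $x_i=1$. A directed graph of outdegree at most $2s_0^2$ can be colored with $4s_0^2+1$ colors. So there is a set $I$ of at least $n'/(4s_0^2+1)$ relevant variables with $C_i\cap I=\emptyset$ for all $i\in I$.

For $i\in I$, extend the assignment on $C_i$ to all variables outside $I$. This gives a point $u_i$ such that, for $S\subset I$, the value $\varphi(u_i+w_S)$ is $\alpha'_i$ if $i\in S$ and $\alpha_i$ otherwise. The numerators of $\varphi(u_i+\log y)-(\alpha_i+\alpha'_i)/2$ are therefore $|I|$ polynomials of degree at most $k$ in $k$ variables that realize all $2^{|I|}$ strict sign patterns. If $|I|\ge k$, Warren's (1968) bound allows at most $(4e|I|)^k$ patterns. Hence $|I|=O(k\log2k)$ and $n'=O(s_0^2\,k\log 2k)$. This completes the proof. ∎

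**Example 1.** Consider OR, AND, majority, or any other threshold function that depends on $n$ variables. Let the targets be $\sigma(\alpha)$ and $\sigma(\alpha')$, and let the affine form $\ell$ separate the two classes strictly. The network $\Phi=\alpha+(\alpha'-\alpha)\sigma(s\ell(x))$ has $E\to0$ as $s\to\infty$. So $\inf E=0$ for every $k\ge1$. By Theorem 1, the infimum is not attained if $(4k)^C<n$. In that range no stationary point is an absolute minimum, and any procedure that drives $E$ to 0 sends the parameters to infinity.

**Example 2.** Let $|x|=\sum x_i$. The constant 1 and the units $\sigma(|x|-j)$, $1\le j\le n$, are linearly independent on the cube, since a nontrivial combination is a nonzero rational function of $e^{|x|}$ with numerator of degree at most $n$. So $n$ units give an exact solution for every symmetric target set. The least number of units for a nonconstant symmetric Boolean function is therefore $n^{\Theta(1)}$. The dependence on $q$ in Theorem 1 is also needed, since the single unit $\sigma(|x|)$ takes $n+1$ values.

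## 3 Symmetric Target Sets

A *symmetric target set* has the form $t(x)=t_{|x|}$. Extending Blum's definition, we say that it *approximates XOR* if the differences $t_{r+1}-t_r$ alternate strictly in sign. Such a set may have $n+1$ values, in which case Theorem 1 says nothing. However, any small exact solution yields a solution with tied weights on a long range of $|x|$.

**Theorem 2.** *Suppose that a symmetric target set has an exact solution with $k$ hidden units. Then there is $\bar w\in\mathbb R^k$ such that $t_r=\sigma(\varphi(b+r\bar w))$ for at least $n/(k+1)-(2k)^C$ consecutive integers $r$, where $C$ is absolute. If the target set approximates XOR, then $k\ge n^{\Omega(1)}$.*

*Proof.* Define $m_1$ with $q=1$, and put $n_1=\lfloor n/(k+1)\rfloor$. We may assume that $n_1>2km_1$. Let $\bar w+V$ be an affine subspace of least dimension that contains at least $(1+\dim V)n_1$ of the $w_i$. Set all other variables to 0.

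Every proper affine subspace of $\bar w+V$ omits at least $n_1$ of the remaining $w_i$. So we can greedily choose $m_1\dim V$ disjoint pairs $(i,i')$ whose differences $w_{i'}-w_i$ form $m_1$ bases of $V$. For $km_1\le r\le n_1-km_1$, take an input with $|x|=r$ that has $x_i=1$ and $x_{i'}=0$ in each pair. Exchanging the two bits in any set of pairs does not change the target. By Lemma 2, applied to the differences, $\varphi=\sigma^{-1}(t_r)$ on $b+r\bar w+V$. This proves the first statement.

For XOR, the function $\varphi(b+(r+1)\bar w)-\varphi(b+r\bar w)$ of $r$ has $2k$ units and alternates in sign on this range. Hence $n_1-2km_1\le Z(2k)+1$. ∎

## 4 Zeros of a Network on a Line

**Theorem 3.** *There is an absolute constant $C_0$ such that a nonconstant function $F(t)=a_0+\sum_{j\le k}a_j\sigma(w_jt+b_j)$ has at most $(2k)^{C_0}$ real zeros.*

We shall cut the line into polynomially many intervals, on each of which some derivative of polynomial order has no zero. A unit can be expanded over its complex poles (compare Fefferman 1994) or in exponentials. Near its center few poles matter, and far away few exponentials matter. In between, its Taylor coefficients form a periodic train of pulses. The main task is to show that such trains cannot cancel. The notation from here on is independent of Sections 2 and 3.

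Let $\beta(u)=1/(e^u-1)$. Then $\sigma(u)=1-\beta(u)+2\beta(2u)$ and $\beta(-u)=-1-\beta(u)$. After doubling $k$, we may therefore write

$$F=\text{const}+\sum_{j=1}^ka_j\beta(U_j),\qquad U_j=w_j(t-c_j).$$

On an interval containing no $c_j$, we choose the signs so that all $U_j>0$. Put $f(n)=(-1)^nF^{(n)}(t)/n!$. For $n\ge1$, the contribution of term $j$ to $f(n)$ is

$$\frac{a_j}{n!}\sum_{l\ge1}(lw_j)^ne^{-lU_j}=\frac{a_j}{w_j}\sum_{m\in\mathbb Z}(t-\zeta_{jm})^{-n-1},\qquad \zeta_{jm}=c_j+im\eta_j,\quad \eta_j=\frac{2\pi}{|w_j|}. \tag{4.1}$$

Let $\epsilon=1/1000$. Let $\delta>0$ be an absolute constant, chosen last and much smaller than $\epsilon$. Let $N$ be a sufficiently large integer with $k\le N^\delta$. It suffices to prove that $F$ has $N^{O(1)}$ zeros. We write $X\lesssim Y$ for $X\le N^{O(\delta)}Y$, with an absolute constant in the exponent, and put

$$L=\lceil N^{5\epsilon}\rceil,\quad T=3kL,\quad K=\exp(N^{6\epsilon}),\quad \Delta=N^{1/2+4\epsilon},\quad W=N^{1-5\delta},\quad \gamma=\frac1{2k}.$$

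Cut the line at the $c_j$ and wherever some $U_j$ equals $(1+\gamma)^aN^{1/2+\epsilon}$ or $(1+\gamma)^aN^{1-\epsilon}$, $0\le a\le k+1$. Fix one of the $O(k^2)$ resulting open intervals, $I$. There are $\Theta_1\in[N^{1/2+\epsilon},2N^{1/2+\epsilon}]$ and $\Theta_2\in[N^{1-\epsilon},2N^{1-\epsilon}]$ such that, on $I$, no $U_j$ lies in $[\Theta_1,(1+\gamma)\Theta_1]$ or in $[\Theta_2,(1+\gamma)\Theta_2]$. Call term $j$ *near* if $U_j<\Theta_1$, *far* if $U_j>\Theta_2$, and *middle* otherwise. We form three sums from 4.1:

- $g(n)$ is the sum of the right sides for the near terms, restricted to $|m|\le L$;
- $h(n)$ is the sum of the left sides for the far terms, restricted to $l\le L$;
- $D(n)$ is the full contribution of the middle terms.

**Power sums.** Consider $s(n)=\sum\alpha_jz_j^n$ with $T'\le T$ terms. Call the nonzero complex numbers $z_j$ its *atoms*, and measure distance by $|\log(z/z')|$. A *cluster* is a class of the equivalence relation generated by distance at most $N^{-10}$. The next lemma is a form of Turán's (1984) method.

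**Lemma 3.** *Let $\mathcal A$ be a union of clusters. Let $\chi$ be holomorphic, with $|\chi|\le2$, within distance $N^{-10}/3$ of $\mathcal A$. For every integer $n$ and every $\rho>0$,*

$$\Big|\sum_{j\in\mathcal A}\alpha_jz_j^n\chi(z_j)\Big|\le N^{O(T')}\max_{|r|\le T'}\rho^r|s(n+r)|.$$

*Proof.* Rescale the atoms so that $\rho=1$. Let $\Pi(z)=\prod(1-x_j(z))$, where $x_j(z)$ is $z/z_j$ if $|z_j|\ge1$ and $z_j/z$ otherwise. Integrating over the boundary of the given neighborhood, put

$$\Lambda(z)=\frac1{2\pi i}\oint\frac{\chi(\zeta)}{\Pi(\zeta)}\,\frac{\Pi(\zeta)-\Pi(z)}{\zeta-z}\,d\zeta .$$

This is a Laurent polynomial with exponents in $[-T',T']$. It equals $\chi$ at the atoms in $\mathcal A$ and 0 at the others. The coefficients of the second fraction are at most $|\zeta|^{-1}[2^{T'}+\prod(1+|x_j(\zeta)|)]$. On the contour, $|1-x_j(\zeta)|\ge N^{-11}(1+|x_j(\zeta)|)$. So the coefficients $\Lambda_r$ are at most $N^{O(T')}$. The sum to be estimated is $\sum_r\Lambda_rs(n+r)$. ∎

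For a cluster $C$, let $s_C$ be its part of $s$ and let $z_C$ be one of its atoms. Put $A_C=\max_{0\le n\le3N}|s_C(n)||z_C|^{-n}$. The *envelope* of $s$ is $\max_CA_C|z_C|^n$. Unless it vanishes, its logarithm is convex with at most $T'$ linear pieces. The following hold on $[N,2N]$.

(a) The sum over any union of clusters is at most $T$ times the envelope.

(b) For $\chi$ as in Lemma 3, $|\sum_{j\in C}\alpha_jz_j^n\chi(z_j)|\le KA_C|z_C|^n$.

(c) Within $T'$ of any integer $n_1$ there is an $n$ with $|s(n)|\ge N^{-O(T')}A_C|z_C|^n$. Hence every run of $4T^2$ integers contains one at which $|s|$ is at least $1/K$ times the envelope.

For (b), apply Lemma 3 to $s_C$ with $\rho=1/|z_C|$. For (c), apply it to $s$ at $n_1$ with the same $\rho$ and $\chi=(z/z_C)^{n'-n_1}$, where $n'$ attains $A_C$. The last assertion follows by taking $n_1$ in the middle of the longest linear piece of the run.

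Let $G(n)$ be the envelope of $g$, whose atoms are $1/(t-\zeta_{jm})$. Let $n!\,H(n)$ be the envelope of $n!\,h(n)$, whose atoms are $lw_j$.

We need three further facts. First, $\prod(X-z_j^q)$ gives a linear relation among values of $s$ spaced $q$ apart. Placing its largest coefficient at $n$ yields

$$|s(n)|\le\sum_{0<|r|\le T'}|s(n+rq)|. \tag{4.2}$$

For positive atoms, $n$ and $q$ may be real. Second, a sum $s$ of $k$ real exponentials satisfies (Borwein and Erdélyi 1996)

$$|s'(x)|\le(2k/\ell)\max_{|y-x|\le\ell}|s(y)|. \tag{4.3}$$

The third fact is an extrapolation bound.

**Lemma 4.** *Let $Y(l)=l^n\sum_{j\le k}\alpha_je^{-lU_j}$ with all $U_j\ge\Theta$. For positive integers $l_1<\dots<l_k<l$,*

$$|Y(l)|\le l^k\sum_{a=1}^k e^{-(\Theta-n/l_1)(l-l_a)}\,|Y(l_a)|.$$

*Proof.* Since $(l/l_a)^n\le e^{n(l-l_a)/l_1}$, it suffices to treat $n=\Theta=0$. We may take the $U_j$ distinct. The Harish-Chandra formula (Itzykson and Zuber 1980) states that

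$$\det(e^{-x_aU_j})=c(U)\prod_{a<b}(x_b-x_a)\int\exp\Big(-\sum_{a,j}x_aU_j|g_{aj}|^2\Big)\,dg,$$

where $c(U)\ne0$ and the integral is over the unitary group. The integral is nonincreasing in each $x_a$. By Cramer's rule, $Y(l)$ is a combination of the $Y(l_a)$ whose coefficients are ratios of such determinants. Each is at most the corresponding ratio of Vandermonde products, and so at most $l^k$. ∎

**The middle terms.** Put $\lambda(n)=n^ne^{-n}/n!$, which has order $N^{-1/2}$ on $[N,2N]$. For $v>0$ let

$$\Psi(n,v)=\lambda(n)\sum_{j\text{ middle}}a_j(w_jv\,e^{1-U_jv})^n,\qquad M(n)=\max_{v>0}v^{1/2}|\Psi(n,v)|.$$

Then $D(n)=\sum_{l\ge1}\Psi(n,l/n)$. Let $\mathcal S$ be the set of $v$ with $|U_jv-1|\le N^{-1/2+\delta}$ for some middle $j$. Put $\omega(v)=1$ on $\mathcal S$ and $\omega(v)=N^{-100}v(1+v)^{-3}$ elsewhere.

**Lemma 5.** *For $N\le n\le2N$ we have $|\Psi(n,v)|\le M(n)v^{-1/2}\omega(v)$ and $|D(n)|\le NM(n)$. Unless $M$ vanishes on $[N,2N]$, there are $\rho>0$ and an integer $n_0$ with $M(n_0)>0$ such that $[n_0-W,n_0+W]\subset[N,2N]$ and $\rho^nM(n)\le2\rho^{n_0}M(n_0)$ on this interval.*

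*Proof.* Group the middle terms by the equivalence relation generated by $|\log(U_j/U_{j'})|\le N^{-3}$. In each group $\Gamma$ choose one value $U$, and call $v=(1+r/N)/U$, $|r|\le k$, sample points. Let $S(n)$ be the largest $|\Psi(n,v)|$ over all sample points. Then $S\le N^{1/2}M$.

Fix $\Gamma$ and put $y=Uv$. At the sample points of $\Gamma$, the quotient $\Psi/(ye^{1-y})^n$ is a power sum in $r$ with atoms $\exp[-(U_j/U-1)n/N]$, and the divisor is at least $1/2$. The group $\Gamma$ is a union of clusters of this sum. Lemma 3 with $\chi=e^{-y}z^{N(y-1)}$ shows that its part of $\Psi$ satisfies, for all $y>0$,

$$|\Psi_\Gamma(n,v)|\le N^{O(k)}e^y(ye^{1-y})^nS(n).$$

Off $\mathcal S$ we have $(ye^{1-y})^{n/2}\le\exp(-N^{2\delta}/5)$, which gives the first bound. The second follows because each $j$ places at most one of the points $l/n$ in $\mathcal S$. We also obtain $M\le N^{O(k)}S$.

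At each sample point, $\Psi/\lambda$ is a power sum in $n$. The maximum of the envelopes of these sums has at most $3k^3$ pieces. So it equals $A\rho^{-n}$, with $A>0$, on a subinterval of $[N,2N]$ of length at least $N/(3k^3)$. There $\rho^nM\le N^{O(k)}A$. By (c), $\rho^nM\ge N^{-O(k)}A$ at some $n$ within $k+1$ of the center $n_c$. Let $n_0$ maximize $\rho^nM(n)2^{-|n-n_c|/W}$ on the subinterval. Then $|n_0-n_c|=O(kW\log N)=o(N/k^3)$, and the claim follows. ∎

**Truncation.** Let $P_n(t)=g(n)+h(n)+\sum_{l\le N}\Psi(n,l/n)$.

**Lemma 6.** *For $N\le n\le2N$ there is a function $R_n\ge0$ on $I$ with the following properties. The absolute values of the near, middle, and far parts of $f(n)-P_n$ sum to at most $R_n$. Moreover,*

$$R_n\le\exp(-N^{7\epsilon})\,[G(n)+H(n)+M(n)].$$

*Finally, $P_n^2-R_n^2$ vanishes identically or has $N^{O(1)}$ zeros on $I$.*

*Proof.* Group the far terms by the relation $|\log(w_j/w_{j'})|\le N^{-4}$, and the near terms by the relation $|\zeta_{j1}-\zeta_{j'1}|\le N^{-4}\max(\eta_j,\eta_{j'})$, again taking the equivalence generated. We claim that each group $\Gamma$ has $k$ primes $p\in(L/2,3L/4]$, independent of $t$, for which its atoms of index $p$ form a union of clusters.

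Suppose that the atom $(j,p)$, with $j\in\Gamma$, is within $N^{-10}$ of an atom $(j',l)$. Then $|p-ly|\le N^{-8}$, where $y=w_{j'}/w_j$ in the far case and $y=\eta_{j'}/\eta_j$ in the near case. In the near case also $|c_j-c_{j'}|\le N^{-8}\eta_j$. If $j'\in\Gamma$, this forces $l=p$. Now suppose that one pair $(j,j')$ satisfies these inequalities for both $(p,l)$ and $(p',l')$, with $p\neq p'$. Then $|pl'-p'l|<1$, so $p\mid l$ and hence $l=p$. This forces $j'\in\Gamma$. Thus at most $k^2$ primes are excluded, and the prime number theorem gives the claim.

*Far terms.* For a far group put $Y(l)=\sum_{j\in\Gamma}a_j(lw_j)^ne^{-lU_j}/n!$. Apply Lemma 4 at the $k$ primes, noting that $n/l_1\le\Theta_2/2$. It gives $\sum_{l>L}|Y(l)|\le e^{-N}\sum_p|Y(p)|$. By (a), $|Y(p)|\le TH(n)$.

*Middle terms.* Take $Y(l)=\Psi(n,l/n)$ and $l_a=\lceil N/2\rceil+a$. Lemma 4 gives $\sum_{l>N}|Y(l)|\le e^{-N}\sum_a|Y(l_a)|$, and $|Y(l_a)|\le2M(n)$.

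*Near terms.* Let $\zeta_m=c+im\eta$ be the poles of one member of a near group. For the other members write $\zeta_{jm}=\zeta_m+\eta(x_j+imy_j)$, where $|x_j|,|y_j|\le N^{-3}$. For the chosen primes and $0\le a<k$ define the constants

$$b_{pa}=\sum_{j\in\Gamma}(a_j/w_j)(x_j+ipy_j)^a .$$

Apply (b) with $\chi=[(t-\zeta_p)z]^{-n-1}[(t-\zeta_p-1/z)/\eta]^a$. It gives $|b_{pa}||t-\zeta_p|^{-n-1}\le TKG(n)$.

For $|m|>L$, the ratio $[(t-\zeta_{jm})/(t-\zeta_m)]^{-n-1}$ is the value at $\xi_j=x_j/m+iy_j$ of a holomorphic function bounded by 2 on $|\xi|\le N^{-2}$. By Newton interpolation, it equals a polynomial in $\xi_j$ of degree less than $k$ with coefficients at most $N^{O(k)}$. Each $\xi_j^a$ is a polynomial in $1/m$, which we interpolate at the $k$ points $1/p$. So the group's term of index $m$ is at most $N^{O(k)}|t-\zeta_m|^{-n-1}\max|b_{pa}|$. Since $|t-c|\le N^{1/2+\epsilon}\eta$,

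$$\sum_{|m|>L}\Big|\frac{t-\zeta_p}{t-\zeta_m}\Big|^{n+1}\le\sum_{|m|>L}\Big(1+\frac{m^2}{5N^{1+2\epsilon}}\Big)^{-N/2}\le\exp(-N^{8\epsilon}/20).$$

The three errors together are thus bounded by a sum of at most $3k^3$ quantities, each of the form $e^{-N}|Y(l)|$ or $\exp(-N^{8\epsilon}/30)|b_{pa}||t-\zeta_p|^{-n-1}$. Let $R_n^2$ be $3k^3$ times the sum of their squares. The first two assertions follow.

After denominators are cleared, $P_n^2-R_n^2$ is a combination of $N^{O(1)}$ real exponentials in $t$ with polynomial coefficients of degree $N^{O(1)}$. Rolle's theorem gives the third assertion. ∎

**Lemma 7.** *If $|P_n(t)|\le R_n(t)$ for all $N\le n\le2N$ at a point $t\in I$, then $F^{(N)}(t)=0$.*

We prove this in the next section.

*Proof of Theorem 3.* Cut $I$ at the zeros of those $P_n^2-R_n^2$ that do not vanish identically. Since $F$ is analytic, bounded, and nonconstant, each open piece contains a point where $F^{(N)}\ne0$. By Lemma 7, $|P_n|>R_n$ at that point for some $n$, and hence on the whole piece. So $F^{(n)}$ has no zero on the piece, and $F$ has at most $2N$ zeros there. There are $N^{O(1)}$ pieces and endpoints in all. ∎

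## 5 Absence of Cancellation

We now prove Lemma 7. The point $t$ is fixed. By the hypothesis and Lemma 6,

$$|g+h+D|\le K^{-20}(G+H+M)\quad\text{on }[N,2N]. \tag{5.1}$$

**Step 1. The middle terms control the others.** We begin with two observations, valid for any $\varrho>0$ on any subinterval of $[N,2N]$.

(i) Suppose that $\varrho^nH\le M_0$, and let $n$ be at least $\Delta$ from the ends. Then $\varrho^nA_C|z_C|^n/n!\le K^{-20}M_0$ for each far cluster with $|n-\varrho|z_C||>\Delta$. Indeed, moving $n$ a distance $\lfloor\Delta/2\rfloor$ toward $\varrho|z_C|$ multiplies this expression by at least $\exp(N^{8\epsilon}/20)$.

(ii) If $\varrho^n(G+M)\le M_0$, then $\varrho^nH\le K^2M_0$ at distance at least $4T^2$ from the ends. For $\log(n!H)$ is convex, and $\log n!$ is within $o(1)$ of a linear function on any interval of length $8T^2$. So a violation gives $\varrho^nH\ge K^2M_0/2$ on a run of $4T^2$ integers. By (c), $|h|\ge H/K$ somewhere in the run. This contradicts 5.1, since $|g|\le TG$ and $|D|\le NM$.

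We deduce that

$$\rho^nM\le M_0\ \text{ for }|n-n_0|\le W\quad\Longrightarrow\quad\rho^n(G+H)\le K^6M_0\ \text{ for }|n-n_0|\le W/2. \tag{5.2}$$

By (ii), it is enough to show that $\rho^nG\le K^3M_0$ for $|n-n_0|\le3W/4$. If this fails, convexity gives an interval of length $W/(4T)$ on which $M\le G/K^3$ and $\varrho^nG$ is constant for some $\varrho$. This length is much greater than $T\Delta$. By (ii) and (i), the interval contains a run of $4T^2$ integers on which $H\le G/K^2$. By (c), $|g|\ge G/K$ somewhere in the run, which again contradicts 5.1.

If $M$ vanishes on $[N,2N]$, let $M_0\to0$ in 5.2. Then $G=H=0$, so $R_N=P_N=0$ and $F^{(N)}(t)=0$, as required. We assume from now on that $M$ does not vanish, and derive a contradiction.

**Step 2. Normalization.** Take $n_0$ and $\rho$ from Lemma 5, and rescale the $t$ axis so that $\rho=1$. Let $v_0\in\mathcal S$ attain $M(n_0)$, and multiply $F$ by a constant so that $\Psi(n_0,v_0)=1$. By 5.2, $G+H\le K^6$ for $|n-n_0|\le W/2$. By 5.1 and (i), for $|n-n_0|\le W/3$,

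$$|g+h+D|\le K^{-10},\qquad |h(n)|\le K^{-10}\text{ unless }n\text{ is within }\Delta\text{ of a far }|z_C|. \tag{5.3}$$

From here on we use only integers $n\equiv n_0\pmod2$. Absorbing the signs of the middle $w_j$ into the $a_j$, we define $\Psi(x,v)$ and $D(x)=\sum_l\Psi(x,l/x)$ for real $x$. For $|x-n_0|\le W/2$ and each fixed $a\ge0$,

$$|\partial_x^a\Psi|\le C_ak(k/W)^a(v_0/v)^{1/2}\omega(v),\qquad |v\,\partial_v\Psi|\lesssim N^{1/2}(v_0/v)^{1/2}. \tag{5.4}$$

To see this, note that $\Psi/\lambda$ is a sum of $k$ real exponentials in $x$. It is monotone between consecutive integers of our parity, with fewer than $k$ exceptions. So the bound of Lemma 5 holds, up to a constant, outside a set of $x$ of measure at most $2k$. Equation 4.2, with a real $q<W/(5k)$ chosen to avoid this set, extends it to $|x-n_0|\le3W/4$ at the cost of a factor $2k$. Then 4.3 and Stirling's formula bound the $x$ derivatives. For the $v$ derivative at $v_1$, apply 4.3 on $|v/v_1-1|\le N^{-1/2}$ to $\Psi/[(v/v_1)e^{1-v/v_1}]^x$, which is an exponential sum in $v$.

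It follows from 5.4 that

$$|D(x)|\lesssim N^{-90}+{\sum_j}'(U_jv_0)^{1/2},\qquad |D(x)-D(x')|\lesssim v_0^{1/2}\ \text{ if }|x-x'|\le2, \tag{5.5}$$

where the sum is over the middle $j$ for which $x$ is within $\Delta$ of a multiple of $U_j$.

We also have

$$|g(n)|\le N^{0.285}v_0^{1/2}\qquad\text{for }|n-n_0|\le W/6. \tag{5.6}$$

For this, choose a positive even $q\le q_0=W/(6T)$ such that no point $n+rq$, $0<|r|\le T$, is within $\Delta$ of a far $|z_C|$ or of a multiple of a middle $U_j\ge N^{0.55}$. This is possible because only $O(Tkq_0\Delta N^{-0.55}+T^2\Delta)=o(q_0)$ values of $q$ are excluded. At these points 5.3 and 5.5 give $|g|\lesssim N^{0.275}v_0^{1/2}$. Now apply 4.2.

**Step 3. An inversion formula.** Put $\kappa=N^{-\epsilon/10}$ and $\tau=N^{-\epsilon/2}$.

**Lemma 8.** *Let $x_0,y_0>0$ satisfy $N^{\epsilon/2}\le x_0y_0\le N^{1/2}$, and let $J=[x_0,(1+\kappa)x_0]$. Let $\Sigma$ be a set of at most $k$ positive numbers. Suppose that for $x\in J$ and $y>0$,*

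$$|A(x,y)|\lesssim(y_0/y)^{1/2},\qquad|A(x,y)-A(x_0,y)|\lesssim\kappa\,(y_0/y)^{1/2},$$

*and that $A(x,y)=0$ unless $y$ is within $\tau/(2x_0)$ of $\Sigma$. For a positive integer $d\le N^\epsilon$, call a prime $p$ good if $x=p/(dy_0)$ lies in $J$ and every integer $l$ with $|xy'-l|\le\tau$ for some $y'\in\Sigma$ is divisible by $p$.*

*Then each $d$ has more than $(k+1)^2$ good primes. For any choice of corresponding points $x_d$,*

$$|A(x_0,y_0)|\le\sum_{d\le N^\epsilon}\Big|\sum_{l\ge1}A(x_d,l/x_d)\Big|+N^{-\epsilon/10+O(\delta)}.$$

*Proof.* The candidates lie in $[p_0,(1+\kappa)p_0]$, where $p_0=dx_0y_0$. Since $\kappa p_0\ge p_0^{4/5}$, this interval contains $(1+o(1))\kappa p_0/\log p_0$ primes (Ingham 1937). It suffices to show that each $y'\in\Sigma$ excludes $O(\kappa^2p_0)$ of them.

Put $\alpha=y'/(dy_0)$. Call an integer $p$ in the interval a *hit* if $|p\alpha-l|\le\tau$ for some integer $l$. If all hits are more than $1/\kappa$ apart, we are done. Otherwise $\alpha=a/b+\xi$ with integers $a$ and $1\le b\le1/\kappa$, and $|\xi|\le2\tau$. If $|\xi|\le1/(4bp_0)$, a prime hit has $|pa/b-l|<1/b$. Then $pa=bl$ and $p\mid l$, so no prime is excluded. If $|\xi|>1/(4bp_0)$, a hit has $p\xi$ within $\tau$ of $\mathbb Z/b$. The number of hits is then at most $(b\kappa p_0|\xi|+2)(2\tau/|\xi|+1)=O(\kappa^2p_0)$.

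At a good point only multiples of $p$ contribute to the sum over $l$, which therefore equals $\sum_{m\ge1}A(x_d,dmy_0)$. With $\mu$ the Möbius function,

$$\sum_d\mu(d)\sum_lA(x_d,l/x_d)=\sum_{r\ge1}\ \sum_{d\mid r,\ d\le N^\epsilon}\mu(d)A(x_d,ry_0).$$

At most $k$ values of $r$ contribute, and $r$ has $O(r^{1/3})$ divisors. Replacing each $x_d$ by $x_0$ thus costs $\lesssim\kappa$. After this replacement, $r=1$ gives $A(x_0,y_0)$, the terms with $1<r\le N^\epsilon$ vanish, and the rest total $\lesssim N^{-\epsilon/6}$. ∎

We apply Lemma 8 to $D$ or to its Fourier transform, according to the size of $v_0$.

**Case 1: $v_0\le N^{-3/4}$.** Take $x_0=n_0$ and $y_0=v_0$. Let $A=\Psi$ for $v\in\mathcal S$ and $A=0$ elsewhere. Let $\Sigma$ consist of the middle $1/U_j$ and the far $1/|w_j|$. The hypotheses of Lemma 8 follow from 5.4. We show that $x_d$ can be chosen so that $h$ is negligible there.

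Fix $d$ and put $s=1/(dv_0)$. For far $j$, let $r_j$ be the positive integer nearest $s/|w_j|$, and put $e_j=\big|r_j|w_j|/s-1\big|$. Choose good primes $p_1<\dots<p_{k+1}$ such that, for each $j$, the inequality $p_ar_j\le L$ holds for all of them or for none. Choose $e_*\in[3\Delta/N,4\Delta/N]$ at distance at least $N^{-3}$ from every $e_j$. Let $\mathcal R$ be the set of far $j$ with $e_j<e_*$ and $p_1r_j\le L$. Take $x_d=p_{k+1}s$, let $n$ be the nearest integer of our parity, and put

$$Y(l)=\frac1{n!}\sum_{j\in\mathcal R}a_j(lr_jw_j)^ne^{-lr_jU_j}.$$

If an atom $lw_j$ has modulus within $20\Delta$ of $p_as$, then $|w_j|\ge N/(2L)$, so goodness forces $l=p_ar_j$. By the choice of $e_*$, the atoms that occur in $Y(p_a)$ therefore form a union of clusters. Hence $|Y(p_a)|\le TK^6$ by (a). The atoms that do not occur in $Y(p_{k+1})$ have modulus at least $3\Delta$ from $x_d$. So (i) gives $|h(n)-Y(p_{k+1})|\le K^{-10}$.

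Now $r_jU_j\ge(1+\gamma)\Theta_2$, whereas $n/p_1\le(1+2\kappa)/v_0\le(1+\gamma/2)\Theta_2$. By Lemma 4,

$$|Y(p_{k+1})|\le kN^ke^{-\gamma\Theta_2/2}\,TK^6\le K^{-10}.$$

Thus $|h(n)|\le2K^{-10}$. Equations 5.3, 5.5, and 5.6 give $|D(x_d)|\le2N^{-0.09}$. The sum over $l$ in Lemma 8 differs from $D(x_d)$ by $O(N^{-90})$. So the lemma gives $1=|\Psi(n_0,v_0)|=o(1)$, a contradiction.

**Case 2: $v_0>N^{-3/4}$.** Write $\mathrm e(y)=e^{2\pi iy}$, and put $W'=\lceil N^{1-8\delta}\rceil$ and $u_0=1/v_0$. Let $\psi(x)$ be the bump function $\exp[-1/(1-y^2)]$ in the variable $y=(x-n_0)/W'\in(-1,1)$, scaled to have integral 1. Define

$$X(\xi,v)=\int x\psi(x)\Psi(x,v)\,\mathrm e(x\xi)\,dx,\qquad B(\theta,u)=\int_{\mathcal S}X(\theta(uv-1),v)\,dv.$$

By 5.4 and integration by parts, for each fixed $a$,

$$|X|+N^{-1}|\partial_\xi X|\le C_akN(v_0/v)^{1/2}\omega(v)(1+W'|\xi|)^{-a}. \tag{5.7}$$

*A frequency at which $B$ is large.* Let $\chi$ be an even Schwartz function whose Fourier transform is 1 on $[-1,1]$ and 0 outside $[-2,2]$. Let $\nu_1=N^{-1/2+c\delta}$ and $\nu_2=N^{-1/2-c\delta}$. Then

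$$\int[\hat\chi(\theta/\nu_1)-\hat\chi(\theta/\nu_2)]\,B(\theta,u_0)\,d\theta=v_0(I_1-I_2),$$

$$I_a=\iint\psi(x)\,(1_{\mathcal S}\Psi)(x,v_0+v_0y/x)\,\nu_a\chi(\nu_ay)\,dy\,dx .$$

The range $|y|>N^{0.6}$ is negligible in both integrals. In the remaining range, $\Psi$ has size $\lesssim1$ and $y$ derivative $\lesssim N^{-1/2}$, and $\mathcal S$ corresponds to a set of $y$ of measure $\lesssim N^{1/2}$. Also $\Psi(x,v_0)=1+O(k^2W'/W)=1+o(1)$. So for a large absolute constant $c$ we have $I_1=1+o(1)$ and $I_2=o(1)$. Since $|B|$ is even in $\theta$, there is $\theta_0\in[\nu_2,2\nu_1]$ with

$$|B(\theta_0,u_0)|\ge N^{-O(\delta)}v_0N^{1/2}. \tag{5.8}$$

*Application of Lemma 8.* Take $x_0=\theta_0$ and $y_0=u_0$, and let $\Sigma$ consist of the near and middle $U_j$. Put $A(\theta,u)=B(\theta,u)/(v_0N^{1/2})$ if $u$ is within $\tau/(2\theta_0)$ of a middle $U_j$, and $A=0$ otherwise. Integrating 5.7 gives $|A|+|\theta\,\partial_\theta A|\lesssim(u_0/u)^{1/2}$ for $\theta\in J$. So the hypotheses hold.

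Poisson summation in $l$ gives

$$\int\psi(x)D(x)\,\mathrm e(-\theta x)\,dx=\sum_{m\in\mathbb Z}\int_0^\infty X(mv-\theta,v)\,dv=v_0N^{1/2}\sum_{m\ge1}A(\theta,m/\theta)+O(N^{-90}). \tag{5.9}$$

The error bound follows from 5.7, because every omitted pair $(m,v)$ has $v\notin\mathcal S$ or $|mv-\theta|\ge N^{-1+\epsilon/3}$.

For a sequence $s$ write $\hat s(\theta)=2\sum\psi(n)s(n)\,\mathrm e(-\theta n)$, summed over $n\equiv n_0\pmod 2$. By 5.5, the left side of 5.9 differs from $\hat D(\theta)$ by $\lesssim v_0^{1/2}$. By 5.3, it remains to estimate $\hat h$ and $\hat g$ at a good point $\theta=p/(du_0)$.

*The far terms.* By 5.3, 5.5, and 5.6, $|h|\lesssim(Nv_0)^{1/2}$ on the support of $\psi$. Moreover, $h$ is negligible outside $T$ intervals of length $2\Delta$. Hence

$$|\hat h(\theta)|\lesssim(Nv_0)^{1/2}\,T\Delta/W'\lesssim N^{9\epsilon}v_0^{1/2}.$$

*The near terms.* For near $j$, the gap at $\Theta_1$ gives $0<\theta U_j\le p/(1+\gamma/2)$. Since $p$ is good, $|\theta U_j-m|>\tau$ for all $m\ne0$. So $|\theta-m/U_j|\ge N^{-1/2-2\epsilon}$ for all integers $m$, including $m=0$.

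An atom $z=1/(t-\zeta_{jm})$ has argument $\pm\arctan(2\pi m/U_j)$ modulo $\pi$. If $|m/U_j|\le N^{-0.4}$, this is $\pm2\pi m/U_j+O(N^{-1.2})$. Otherwise its absolute value is much larger than $\theta$. In both cases $(\arg z)/2\pi-\theta$ is at least $N^{-0.51}$ from $\mathbb Z/2$, and the same holds in the neighborhood used in Lemma 3.

The Fourier transform of the standard bump function is $O(\exp(2\pi|\mathrm{Im}\,\xi|-c'|\xi|^{1/2}))$ for some $c'>0$. By Poisson summation, for such $z$,

$$\Big|2\sum\psi(n)z^n\,\mathrm e(-\theta n)\Big|\le\exp(-N^{0.2})\max(|z|^{n_0-W'},|z|^{n_0+W'}).$$

Apply (b) to each cluster, at $n=n_0+W'$ if $|z_C|\ge1$ and at $n=n_0-W'$ otherwise. It gives $|\hat g(\theta)|\le TK^7\exp(-N^{0.2})$, which is negligible.

Combining these estimates with 5.9, we find that at every good point

$$\Big|\sum_{m\ge1}A(\theta,m/\theta)\Big|\lesssim N^{9\epsilon}(Nv_0)^{-1/2}\le N^{-0.11}.$$

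Lemma 8 then gives $|A(\theta_0,u_0)|\lesssim N^{-\epsilon/10}$. For small $\delta$ this contradicts 5.8. This completes the proof of Lemma 7, and with it the proofs of Theorems 1, 2, and 3. ∎

The constant $C$ obtained here is very large. We have not determined whether exact OR, AND, and XOR need a number of hidden units proportional to $n$. Nor do the results cover networks that are required only to put each output on the correct side of a threshold, unless those outputs form a symmetric target set.
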